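# Does Competition Still Serve the User When Tastes Are Correlated? Recommendation Algorithms with Learning Spillovers

Claude

*Autonomous unpublished manuscript*

## Abstract

Cao, Ma, Ning, and Sun show that two firms competing for a multi-homing user choose recommendation algorithms that maximize her utility, provided her tastes on the two platforms are independent. We extend this result to any number of firms and to correlated tastes, in their Brownian model with a full-support prior and user thresholds above one half. Firms form independent clusters with a common preference consistency inside each. Tastes within a cluster have an arbitrary joint law on at most three firms, or form a Markov chain of any length. For all discount rates, we construct a user-optimal Nash equilibrium in which each firm applies a cutoff to its own data and the user follows a priority rule. If all players discount equally, every equilibrium among the firms under that rule is user-optimal. For two equally consistent firms that share data and face the original index rule, we give a necessary and sufficient condition for the original threshold algorithms to remain an equilibrium. With unequal consistencies and nonzero correlation, those algorithms fail to be user-optimal, except possibly at one value of the user's discount rate.

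**Keywords:** bandit, multi-homing, recommendation algorithm, correlated preferences, competition, data sharing.

## 1 Introduction

People divide their attention among several content platforms, and their tastes on these platforms are related. A viewer who enjoys documentaries on one service probably enjoys them on another. When a platform experiments with niche content, it therefore produces information about its rivals' content as well as its own.

Cao, Ma, Ning, and Sun (2022), henceforth CMNS, analyze competition without this spillover. Their main result, Proposition 5, concerns two firms and independent tastes. Each firm recommends niche content until its belief falls to a threshold set by the user's discount rate. These are the only stationary algorithms that form an equilibrium for all priors, and they maximize the user's utility. CMNS leave larger markets and correlated tastes open.

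Correlation creates three difficulties. The Gittins index theorem, on which their welfare result rests, no longer applies. A firm that sees only its own feedback cannot compute the user's belief about its content. And a firm may prefer to withhold an experiment that would help a rival, or to wait while the rival experiments.

We ask three questions.

**Can the market still be user-optimal without data sharing?** It can, for any number of firms and all discount rates, under the cluster structure of Assumption 1 (Proposition 1). This covers arbitrary correlation among two or three equally consistent firms. It also covers any number of such firms whose tastes form a Markov chain, and any number of independent, heterogeneous firms. Each firm needs only a cutoff on its own data, and the user ranks offers by a fixed priority rule.

**Does the welfare conclusion depend on restricting firms to stationary algorithms?** Not when firms and the user discount equally. Under the priority rule, a firm's cutoff algorithm guarantees its equilibrium profit whatever its rivals do. Every equilibrium among the firms is then user-optimal, including history-dependent ones. This goes beyond CMNS even for two independent firms.

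**Do the original algorithms survive if firms share data?** For two equally consistent firms facing the original index rule, we give the exact condition (Proposition 2). It always holds under equal discounting, and it fails for some parameters whenever discount rates differ. For unequally consistent firms, nonzero correlation makes those algorithms suboptimal for the user at some priors, apart from one exceptional discount rate (Proposition 3).

Section 2 discusses related work. Section 3 presents the model and the user's benchmark. Sections 4 and 5 treat private and shared feedback, and Section 6 concludes. Proofs are in the Appendix.

## 2 Literature Review

### Competing Bandits

The model, the one-firm threshold and the index formula are due to CMNS. Mansour, Slivkins, and Wu (2017) and Aridor et al. (2025) study algorithms that compete for short-lived users. Jagadeesan, Jordan, and Haghtalab (2022) show that a duopoly serves a single user optimally when both platforms have the same arms and she chooses a platform once. Here firms own different content and the user can switch at any time. Bergemann and Välimäki (1996) obtain efficient experimentation through prices, which our firms do not have. We know of no earlier extension of the CMNS equilibrium to correlated tastes.

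### Correlated Arms

Feldman (1962) proves that myopic play is optimal for two arms of opposite types. Banks and Sundaram (1992) prove it for independent two-type arms. Bolton and Harris (1999) and Klein and Rady (2011) study spillovers between players with identical and negatively correlated arms, respectively. Their players can always experiment, whereas our firms must first win the user's attention.

### Continuous-Time Methods

Index strategies in continuous time go back to Karatzas (1984) and Mandelbaum (1987). We borrow from Whittle (1980) the idea of writing the value as an integral over outside options and multiplying across independent components. Our additions are a version of this formula for dependent arms and an explicit profit function for each firm.

## 3 Model

There are $n\ge2$ firms and one user. At each moment firm $j$ offers mass-market content $M$ or one of two niche types, $N_+$ and $N_-$. The user's taste on platform $j$ is $\theta_j\in\{-1,1\}$, which no player observes.

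Content $N_s$ from firm $j$ gives expected flow utility $\frac12+h_js\theta_j$, where $h_j=\alpha_j-\frac12$. Content $M$ gives $c$. The parameter $\alpha_j$ is the consistency of preferences, and $\frac12<c<\alpha_j<1$. The firm she visits earns the same flow as she does.

The user discounts at rate $r_u>0$ and firm $j$ at rate $r_j>0$. We multiply each payoff by its owner's discount rate, so a perpetual flow $c$ is worth $c$.

### 3.1 Information and Learning

The common prior is proportional to $w(\theta)e^{\theta\cdot x^0}$, with every $w(\theta)>0$. Feedback is Brownian, as in CMNS. The niche feedback on platform $j$ is summarized by a *score* $x_j$, equal to $x^0_j$ plus half the log-likelihood ratio of that feedback. The posterior given all feedback is proportional to $w(\theta)e^{\theta\cdot x}$. Write

$$Z(x)=\sum_\theta w(\theta)e^{\theta\cdot x},\qquad m_j(x)=\partial_j\log Z(x).$$

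Then $m_j$ is the posterior mean of $\theta_j$, the belief of CMNS is $\lambda^j=(1+m_j)/2$, and $\partial_im_j=\operatorname{Cov}(\theta_i,\theta_j)$.

Let $D^j_t$ be the share of attention given to firm $j$'s niche content, and let $\sigma_j^2=h_j^2/[\alpha_j(1-\alpha_j)]$. The filtering equations (Liptser and Shiryaev 1977) are

$$dx_j=\sigma_j^2m_j(x)D^j_t\,dt+d\mathcal M^j_t,\tag{1}$$

where the $\mathcal M^j$ are orthogonal continuous martingales with $d\langle\mathcal M^j\rangle=\sigma_j^2D^j_t\,dt$.

Define

$$\gamma_j(r)=\sqrt{1+2r/\sigma_j^2},\qquad G_j(m;r)=\frac12+h_j\frac{1+\gamma_j(r)m}{\gamma_j(r)+m}.$$

We omit $r$ when $r=r_u$. The function $G_j$ is the Gittins index in equation (14) of CMNS. It increases in $m$ and decreases in $r$.

Let $k_j$ solve $G_j(k_j)=c$, so that the CMNS threshold is $\hat\lambda^j_u=(1+k_j)/2$. **We assume throughout that $k_j>0$.** The uniqueness argument of CMNS also relies on mass-market content being chosen at an uninformed belief.

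### 3.2 Plays and Equilibrium

A *play* is a filtered probability space with progressively measurable offers and attention shares, and with scores satisfying (1). A player *conforms* if it follows its rule at almost every time.

Rules form an *equilibrium* if a conforming play exists and no player earns more in a play where all the others conform than in any conforming play. A deviator may use the whole history of all scores. As in CMNS, this is a Nash concept: the user's rule must be optimal against the equilibrium algorithms.

A play is *user-optimal* if no play gives her more, even one in which she chooses the offers herself.

### 3.3 The User's Benchmark

**Assumption 1.** *The firms are partitioned into clusters. Tastes are independent across clusters, and $\alpha_j$ is constant within each. Each cluster either has at most three firms or can be ordered so that its tastes form a Markov chain.*

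The chain need not be homogeneous, and neighboring tastes may have correlation of either sign. It describes, for example, platforms arranged along a spectrum of styles.

For a cluster $C$ with partition function $Z_C$, and for $m>0$, let

$$J(x,m)=\min_y\ \{\log Z_C(y)+m\|x-y\|_1\},\tag{2}$$

with minimizer $y(x,m)$. The first-order conditions are

$$|m_j(y)|\le m,\qquad m_j(y)=m\,\operatorname{sign}(x_j-y_j)\ \text{ if }y_j\ne x_j.\tag{3}$$

Thus $y$ adds just enough bad news to bring every posterior mean into $[-m,m]$.

For a utility level $\ell\in[c,1]$, define $Y(x,\ell)$ cluster by cluster. Use $y(x,G^{-1}(\ell))$ if $\ell$ is below the cluster's $\alpha$, and leave the scores unchanged otherwise.

**Lemma 1.** *Under Assumption 1, let $\ell$ fall from $1$ to $c$. Each $Y_j(x,\ell)$ either stays at $x_j$ throughout, or stays there until some level and then moves away in one direction. The motion is continuous and piecewise smooth, with speed bounded away from zero.*

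**Lemma 2.** *Under Assumption 1, no play starting at $x$ gives the user more than*

$$V(x)=1-\int_c^1F(x,\ell)\,d\ell,\qquad F(x,\ell)=\frac{Z(Y(x,\ell))}{Z(x)}\,e^{-\sum_j\gamma_j|x_j-Y_j(x,\ell)|}.\tag{4}$$

## 4 Competition with Private Feedback

In this section, as in CMNS, firms do not see their rivals' feedback. By Lemma 1, we can label the niche types so that $Y(x^0,\ell)\le x^0$ for all $\ell$. Let $\zeta=Y(x^0,c)$.

### Firms' Algorithms

Firm $j$'s *cutoff algorithm* offers $N_+$ if $x_j>\zeta_j$ and $M$ otherwise. It uses only the common prior and the firm's own feedback.

### User's Rule

Define a priority function $I_j$ by $I_j(\zeta_j)=c$ and by $I_j(Y_j(x^0,\ell))=\ell$ at the levels where $Y_j$ moves. Extend it in any continuous, piecewise smooth way with positive one-sided derivatives.

An offer *qualifies* if it is $N_+$ from a firm with $x_j>\zeta_j$. Under the *priority rule*, the user takes a qualifying offer with the highest $I_j(x_j)$. If none qualifies, she divides her time equally among the firms offering $M$. If there are none of those either, she takes any offer.

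### Equilibrium

**Proposition 1.** *Let Assumption 1 hold, with any $n\ge2$ and any discount rates.*

1. *The cutoff algorithms and the priority rule form an equilibrium. Every conforming play is user-optimal and gives the user $V(x^0)$.*
2. *If the user follows the priority rule, a firm that uses its cutoff algorithm earns at least its equilibrium profit, whatever the other firms do.*
3. *If all discount rates equal $r_u$, every Nash equilibrium among the firms, given the priority rule, is user-optimal. This holds for any class of algorithms, including history-dependent and randomized ones, that contains the cutoff algorithms and in which each profile generates a play.*

With independent tastes, we can take $I_j$ to be the Gittins index of each firm that starts above its threshold. For $n=2$, part 1 then gives the existence and welfare statements of CMNS.

Data sharing is unnecessary because the spillovers that matter can be computed in advance. A firm loses the user only after bad news. By the time she abandons niche content, the scores must equal $\zeta$, whatever path they took. Each cutoff can therefore allow for bad news that the firm never observes.

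For example, every two-firm prior can be written with $w(\theta)=1+\rho\theta_1\theta_2$ and $|\rho|<1$. Let $\alpha_1=\alpha_2$, and let $s>0$ solve

$$\frac{(1+\rho)\tanh s}{1+\rho\tanh^2s}=k.\tag{5}$$

If both scores start above $s$, both cutoffs equal $s$. The cutoff decreases in $\rho$, so firms whose recommendations corroborate each other tolerate more bad feedback.

## 5 Competition with Shared Feedback

The priority rule depends on the prior. After a deviation, it may also lead the user to accept content whose current index is below $c$. We now keep the user's rule and the algorithms of CMNS, and let firms share data so that they can compute the beliefs these require.

There are two firms with a common discount rate $r_f$, and $w(\theta)=1+\rho\theta_1\theta_2$.

- The *index rule* gives index $G_j(sm_j)$ to firm $j$'s $N_s$ and index $c$ to $M$. The user takes an offer with the highest index. She prefers $M$ in a tie and splits two offers of $M$ equally.
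- A *stationary algorithm* for firm $j$ is a function of $m_j$.
- The *threshold algorithm* offers the more likely niche type if $|m_j|>k_j$, and $M$ otherwise.

We adopt the convention that beliefs stay put at a state where the conforming players' rules leave the user no niche content to accept.

### 5.1 When the Threshold Equilibrium Survives

For $\alpha_1=\alpha_2$, define

$$\eta=\frac{2G(k;r_f)}{c}-1,\qquad \chi=\frac{|\rho|(1-t^2)}{1-\rho^2t^2},\quad\text{where } t\in(0,1)\text{ solves }\frac{(1-|\rho|)t}{1-|\rho|t^2}=k.$$

At the threshold, $\eta$ compares what a firm gains from its own experiment with what it loses from its rival's. The number $\chi$ is the absolute posterior correlation when both beliefs are at the threshold and bad news for one firm is good news for the other.

**Proposition 2.** *Suppose two firms share feedback and the user follows the index rule. Fix $\rho\in(-1,1)$.*

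1. *For any $\alpha_1,\alpha_2$, no stationary algorithms other than the threshold algorithms form an equilibrium for every $x^0$.*
2. *If $\alpha_1=\alpha_2$, the threshold algorithms are user-optimal from every $x^0$. They form an equilibrium for every $x^0$ if and only if*

$$\chi\le\eta\qquad\text{and}\qquad\chi\le\max\Big\{\frac1\eta,\ \frac{2k}{1-k}\Big\}.\tag{6}$$

Each inequality rules out one deviation. If the first fails, an impatient firm prefers to stop experimenting, because bad news would revive its rival. If the second fails, a patient firm prefers to step aside briefly and learn from its rival's experiment. Under independence $\chi=0$, so neither incentive arises.

**Corollary 2.1.** *Let $\alpha_1=\alpha_2$. Condition (6) holds in each of the following cases:*

- *$r_f=r_u$;*
- *$r_f\le r_u$ and $\hat\lambda_u\ge(\sqrt5-1)/2$;*
- *$|\rho|\le k$ or $\hat\lambda_u\ge1/\sqrt2$.*

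*For every $\alpha$ and every $r_f\ne r_u$, it fails for some $c$ and $\rho$.*

In CMNS the firms' discount rate plays no role in the equilibrium algorithm. With correlated tastes and shared data, it can determine whether that equilibrium exists.

### 5.2 Unequal Preference Consistency

**Proposition 3.** *Let $n=2$, $\alpha_1\ne\alpha_2$, $\rho\ne0$ and $r_u\ne\frac12$. There is a nonempty open set of $x^0$ with $|m_j(x^0)|<k_j$ for both firms at which consuming $M$ forever is not user-optimal. Hence the threshold algorithms are not user-optimal.*

Together with CMNS, this settles the welfare question for the threshold algorithms in a duopoly with $r_u\ne\frac12$. They are user-optimal from every $x^0$ exactly when $\rho=0$ or $\alpha_1=\alpha_2$.

## 6 Conclusion

User-optimal competition does not require independent tastes, two firms, or shared data. Under Assumption 1, own-data cutoffs and a priority rule attain the user's first best. With shared data and the original index rule, spillovers create two new deviations, and condition (6) says exactly when equally consistent duopolists resist both.

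Several questions remain. We do not treat arbitrary correlation among four or more firms. We do not claim that the user's rules are sequentially rational after deviations. We also do not characterize history-dependent equilibria under unequal discounting, or the first best in the setting of Proposition 3.

## Appendix

### Two Auxiliary Lemmas

Fix a player with discount rate $r$, and put $g_j=\gamma_j(r)$. Let $f/Z$ be this player's flow when a given niche type of firm $j$ is consumed. For a continuous function $\Pi$, define the distribution

$$\mathcal E_j=\partial_j^2(Z\Pi)-g_j^2Z\Pi+(g_j^2-1)f.$$

**Lemma A.1.** *Let $\mathcal O$ be open, let $\tau$ be a play's exit time from $\mathcal O$, and let $\Pi$ be bounded along the play. Suppose that:*

1. *before $\tau$, each niche type of each firm $j$ is consumed only on a relatively closed subset of $\mathcal O$, near each point of which its $\mathcal E_j$ is bounded above;*
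2. *at almost every time before $\tau$ at which it is consumed, $\mathcal E_j\le0$ near $x_t$;*
3. *the player's flow is at most $\Pi(x_t)$ when $M$ is consumed before $\tau$, and its continuation payoff at $\tau$ is at most $\Pi(x_\tau)$.*

*Then the player's payoff is at most $\Pi(x^0)$. The same holds with all inequalities reversed.*

*Proof.* Since $\partial_j^2Z=Z$, the generator $\mathcal L_j=\sigma_j^2(\frac12\partial_j^2+m_j\partial_j)$ satisfies, for smooth $\Pi$,

$$\mathcal L_j\Pi-r\Pi+rf/Z=\sigma_j^2\mathcal E_j/(2Z).\tag{A1}$$

Mollify $Z\Pi$ and $f$. Because $\mathcal E_j$ has constant coefficients, this mollifies $\mathcal E_j$. Apply Itô's formula up to a bounded time at which the state has not left a compact subset of $\mathcal O$.

By condition 1, the mollified $\mathcal E_j$ are uniformly bounded above where they are used. By condition 2, they are eventually nonpositive at almost every such time. Remove the mollification by Fatou's lemma and the localization by bounded convergence, and apply condition 3. Changing signs gives the reverse statement. ∎

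**Lemma A.2.** *Under Assumption 1, fix a cluster, a posterior, and a nonempty set $S$ of firms in the cluster. Suppose that, after relabeling signs, all $\theta_i$ with $i\in S$ have mean $m$. Let $\Sigma_S$ be their covariance matrix and $Q=\mathbf 1'\Sigma_S^{-1}\mathbf 1$.*

*Let $X=\pm\theta_j$, for another firm $j$ in the cluster, have mean $\nu\le m$. In the linear regression of $X$ on $(\theta_i)_{i\in S}$, let $\beta$ be the sum of the slopes and $R$ the residual variance. Then, for $\gamma>1$,*

$$\Delta:=Q\big[(\gamma-\nu)(m-\nu)+R\big]+\beta^2-\beta\ge0.$$

*If $\nu=m$, then $\beta<1$.*

*Proof.* We first show that at most two slopes are nonzero. This is clear for clusters of at most three firms.

A Markov chain remains one under every posterior, since the likelihood is a product. Functions of a binary variable are affine, so correlations multiply along the chain. A Gaussian vector with the same covariance is therefore Markov. Hence the regression uses only the nearest member of $S$ on each side of $j$.

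Let the two regressors be $\theta_a,\theta_b$, possibly with $a=b$. Put

$$A=\tfrac12(\theta_a+\theta_b),\qquad B=\tfrac12(\theta_a-\theta_b),\qquad\delta=\Pr(\theta_a\ne\theta_b).$$

Then $A$ and $B$ are uncorrelated, $\operatorname{Var}A=1-\delta-m^2$, and $\operatorname{Var}B=\delta$. Also

$$|\operatorname{Cov}(X,B)|\le\delta,\qquad \beta\operatorname{Var}A=\operatorname{Cov}(X,A)<1-\delta-\nu m,$$

where strictness follows from full support. This gives $\beta<1$ when $\nu=m$. It also gives $R\ge1-\nu^2-\beta^2\operatorname{Var}A-\delta$.

The least variance of a combination of $(\theta_i)_{i\in S}$ with weights summing to one is $1/Q$. Thus $Q\operatorname{Var}A\ge1$, and

$$\Delta\operatorname{Var}A\ge(\gamma-\nu)(m-\nu)+R+(\beta^2-\beta)\operatorname{Var}A\ge\gamma(m-\nu)\ge0.\qquad∎$$

### Proof of Lemma 1

Work in one cluster. By full support, $\log Z_C$ is coercive and locally strongly convex. So $y(x,m)$ is unique and locally Lipschitz.

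Let $S=\{i:y_i\ne x_i\}$, and relabel signs locally so that $y_i<x_i$ on $S$. For $i\notin S$, the derivatives of $y_i-x_i$ vanish almost everywhere. Differentiating (3) gives, for almost every $m$,

$$\partial_my_S=\Sigma_S^{-1}\mathbf 1,\tag{A2}$$

with covariances evaluated at $y$.

The $i$th entry of this vector is $(1-\beta_i)/R_i$, where $\beta_i$ and $R_i$ come from regressing $\theta_i$ on the other members of $S$. It is positive by Lemma A.2, and trivially so if $|S|=1$.

Hence $|x_i-y_i|$, once positive, increases strictly as $m$ falls. The set $S$ therefore changes finitely often. Between changes, $y$ solves a smooth system with nonsingular Jacobian $\Sigma_S$. Compactness bounds its speed away from zero. ∎

### Proof of Lemma 2

**Step 1: One cluster.** Drop the cluster subscript. Put $a=\gamma+m$ and

$$\phi(x,m)=Z(y)e^{-\gamma\|x-y\|_1}.$$

The envelope theorem gives $J_m=\|x-y\|_1$ and $\partial_jJ=m_j(y)$. So $J$ has locally Lipschitz first derivatives, and $\phi=\exp(J-aJ_m)$.

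For an outside flow $c'\in[c,\alpha)$, let $k'=G^{-1}(c')$ and define

$$V_C(x,c')=\alpha-\frac{h(\gamma^2-1)}{Z(x)}L(x),\qquad L=\int_{k'}^1\frac{\phi}{a^2}\,dm.$$

Take $\Pi=V_C$ and the user's flow from $N_s$, for which $f=Z/2+hs\,\partial_jZ$. Then

$$\mathcal E_j=-h(\gamma^2-1)\big[Z-s\,\partial_jZ+\partial_j^2L-\gamma^2L\big].$$

We show that the bracket is nonnegative. Write

$$\nu=s\,\partial_jJ,\quad\beta=\partial_m\nu,\quad R=\partial_j^2J,\quad Q=-J_{mm},\quad T=\frac\phi a\big[(\gamma-\nu)(m-\nu)+R\big].$$

If $J$ were smooth, we would have

$$\phi_m=aQ\phi,\qquad\partial_j^2\phi=\phi\big[(\nu-a\beta)^2+R-aR_m\big].$$

Using $(\gamma-\nu)(m-\nu)/a=\gamma-\nu-(\gamma^2-\nu^2)/a$, these give

$$T_m+\frac{\partial_j^2\phi-\gamma^2\phi}{a^2}=\phi\,\Delta,$$

where $\Delta$ is the expression in Lemma A.2.

For $m$ near $1$ we have $y=x$ and $R=1-\nu^2$. Hence $T(x,1)=Z-s\,\partial_jZ$, and integration over $m$ yields

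$$Z-s\,\partial_jZ+\partial_j^2L-\gamma^2L=T(x,k')+\int_{k'}^1\phi\,\Delta\,dm.\tag{A3}$$

To justify (A3) for the actual $J$, carry out this calculation for its mollifications. First derivatives converge locally uniformly. Second derivatives converge almost everywhere and are locally uniformly bounded. On the slice $m=k'$, the derivative $\partial_j^2J$ converges weak-\*. So (A3) holds in distributions.

The boundary term is nonnegative, because $\nu\le k'$ by (3) and $J$ is convex in $x$.

For the integrand, differentiate (3) as in (A2). Almost everywhere, $Q=\mathbf 1'\Sigma_S^{-1}\mathbf 1$. For $j\notin S$ we also have $\partial_jy_j=1$ and $\partial_jy_S=-\Sigma_S^{-1}\Sigma_{Sj}$. There are three cases.

- If $S$ is empty, then $Q=\beta=0$ and $\Delta=0$.
- If $j\in S$, then $\nu=\pm m$, $\beta=\pm1$ and $R=0$, so $\Delta\ge0$.
- Otherwise $\beta=s\Sigma_{jS}\Sigma_S^{-1}\mathbf 1$ and $R=\Sigma_{jj}-\Sigma_{jS}\Sigma_S^{-1}\Sigma_{Sj}$. These are the regression quantities for $X=s\theta_j$, and Lemma A.2 gives $\Delta\ge0$.

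Thus $\mathcal E_j\le0$. For $c'\ge\alpha$, set $V_C=c'$, for which $\mathcal E_j\le0$ is immediate.

**Step 2: Combining clusters.** This step follows Whittle (1980). The function $F$ is a product of cluster factors $F_C$. Each is nondecreasing in $\ell$, since $\phi_m\ge0$, and equals $1$ at $\ell=1$.

Let $X_C$ be independent random variables on $[c,1]$ with distribution functions $F_C$. Since $G'=h(\gamma^2-1)/a^2$,

$$V_C(x,c')=E\max\{X_C,c'\},\qquad V=E\max_CX_C.$$

As a function of one cluster's scores, $V$ is therefore a mixture of the functions $V_C(\cdot,c')$. So $V$ satisfies $\mathcal E_j\le0$ for all niche content. Also $c\le V\le1$. Apply Lemma A.1 with $\mathcal O=\mathbb R^n$. ∎

### Proof of Proposition 1

**Step 1: Plays.** To construct a conforming play, first omit the drift in (1). Let the user select a firm with the highest $I_j$ at times $0,\varepsilon,2\varepsilon,\dots$ and consume its $N_+$.

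The clocks $\int D^j\,dt$ are Lipschitz, so the joint laws of clocks and scores are tight. In any limit as $\varepsilon\to0$, the scores are orthogonal martingales run on these clocks, and clock $j$ increases only when $I_j$ is maximal. Stop when $\max_jI_j=c$, and restore the bounded drift by Girsanov's theorem.

Now consider any play in which the user and at least one firm conform. A qualifying offer or $M$ is always available. So a score moves only while above its cutoff, and $x_t\ge\zeta$.

Ties can be ignored. The semimartingale $I_i(x_i)-I_j(x_j)$ has positive quadratic variation rate whenever $D^i+D^j>0$. The occupation time formula therefore gives

$$\int_0^\infty\mathbf 1\{I_i=I_j\}(D^i+D^j)\,dt=0.\tag{A4}$$

**Step 2: The profit function.** Consider firm 1 and put $g_j=\gamma_j(r_1)$. Define

$$W=e^{g\cdot x}Z,\qquad P=\sum_\theta w(\theta)\big(\tfrac12+h_1\theta_1\big)e^{(g+\theta)\cdot x},\qquad H=\partial_1P.$$

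Each is a positive combination of exponentials that increase in every coordinate. Direct calculation gives

$$H=G_1(m_1;r_1)\,\partial_1W,\qquad(\partial_1-2g_1)H=(1-g_1^2)P.$$

For $i\ne1$, let $\kappa_i(t)=I_i^{-1}(I_1(t))$, with value $+\infty$ above the range of $I_i$. On a neighborhood of $\{x\ge\zeta\}$, define $\Pi=\Psi/W$, where

$$\Psi(x)=\frac cnW(\zeta)+\int_{\zeta_1}^{x_1}H\big(t,\ x_{-1}\wedge\kappa(t)\big)\,dt.\tag{A5}$$

Here $\wedge$ is the coordinatewise minimum. Since $0\le H\le\partial_1W$, we have $0\le\Pi\le1$ on $\{x\ge\zeta\}$.

*A rival's content.* For $i\ne1$ firm 1's flow is zero, so

$$e^{g\cdot x}\mathcal E_i=(\partial_i-2g_i)\partial_i\Psi.$$

The dependence on $x_i$ is through the functions $e^{(g_i+\theta_i)(x_i\wedge\kappa_i(t))}$. Below $\kappa_i(t)$, the operator multiplies such a function by $1-g_i^2<0$. At $\kappa_i(t)$ there is a concave kink, and above it the function is constant.

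Hence, on $\{x_i>\zeta_i\}$, we have $\mathcal E_i\le0$, with equality where $I_i>I_1$. Also $\mathcal E_i$ is locally bounded, because $\kappa_i^{-1}$ is locally Lipschitz.

*Own content.* Let $\hat x=(x_1,x_{-1}\wedge\kappa(x_1))$. Then $\partial_1\Psi=H(\hat x)$, and for $N_+$,

$$e^{g\cdot x}\mathcal E_1=(g_1^2-1)\big[P(x)-P(\hat x)\big]+\sum_{i:\,\kappa_i(x_1)<x_i}\partial_iH(\hat x)\,\kappa_i'(x_1).$$

This is locally bounded and nonnegative. It vanishes where $I_1$ is strictly highest.

**Step 3: No profitable deviation.** Suppose everyone but firm 1 conforms. Firm 1's niche content is consumed only when $I_1$ is highest, and by (A4) strictly so. There $\mathcal E_1=0$. When a rival's niche content is consumed, $\mathcal E_i\le0$.

Content $M$ is consumed only when $x_{-1}=\zeta_{-1}$. All rivals then offer $M$, so firm 1's flow is at most $c/n$. We check that $\Pi\ge c/n$ at such states. Equality holds at $x_1=\zeta_1$. If $x_1>\zeta_1$ is reachable, then $m_1(\zeta)=k_1>0$ by (3). Along the ray above $\zeta_1$ we then have $G_1(m_1;r_1)>\frac12>c/n$, so

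$$\partial_1\big(\Psi-\tfrac cnW\big)=\big(G_1(m_1;r_1)-\tfrac cn\big)\partial_1W>0.$$

By Lemma A.1, firm 1 earns at most $\Pi(x^0)$.

**Step 4: The guarantee.** Suppose firm 1 and the user conform. We always have $\mathcal E_1\ge0$. Rival $i$'s niche content is consumed only when $I_i\ge I_1$, so $\mathcal E_i=0$ at almost all such times.

Content $M$ is consumed only when $x_1=\zeta_1$. Firm 1 then offers $M$ and receives at least $c/n$, while $\Pi=\frac cnW(\zeta)/W(x)\le c/n$.

By the reversed Lemma A.1, firm 1 earns at least $\Pi(x^0)$. The same arguments apply to every firm. Steps 3 and 4 show that $\Pi(x^0)$ is the conforming profit, that no firm gains by deviating, and that part 2 holds.

**Step 5: The user's payoff.** Her flow is the sum of the firms' flows. Her conforming payoff is therefore the sum of the profit formulas, all evaluated at discount rate $r_u$.

At $x=x^0$, each integral in (A5) runs along the curve $Y(x^0,\cdot)$. By (3), every coordinate that moves at level $\ell$ has $G_j(m_j)=\ell$. Her payoff is thus

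$$\frac{cW(\zeta)+\int_c^1\ell\,dW(Y(x^0,\ell))}{W(x^0)}=cF(x^0,c)+\int_c^1\ell\,dF(x^0,\ell)=V(x^0).$$

By Lemma 2 the play is user-optimal, so she has no profitable deviation. This proves part 1.

For part 3, each firm in a Nash equilibrium earns at least its guarantee. Under equal discounting, the guarantees sum to $V(x^0)$ and the profits sum to the user's payoff. She therefore receives $V(x^0)$. ∎

### Proof of Proposition 2

**Part 1.** We adapt the uniqueness argument of CMNS. By full support, every pair $(m_1,m_2)\in(-1,1)^2$ occurs at some $x^0$.

Start with $|m_j|\le k_j$ for both firms. If exactly one firm offers $M$, the other earns $0$ and could earn $c/2$. If neither does, each could earn $c$ by offering $M$ forever. Equilibrium profits would then sum to at least $2c>1$, which is impossible. So both offer $M$.

Next start with $|m_1|>k_1$ and $m_2=0$. Unless firm 1 offers the more likely niche type, beliefs stay put and it earns at most $c/2$. It could instead offer that type until $|m_1|=k_1$ or $|m_2|=k_2$, and offer $M$ afterward. This gives a flow above $\frac12$ for a positive time and $c/2$ thereafter. So firm 1 uses the threshold algorithm, and likewise firm 2.

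**Part 2, Step 1: Geometry and welfare.** Relabeling firm $j$'s types changes the signs of $x_j$ and $\rho$. It is therefore enough to describe the quadrant $x\ge0$ for both signs of $\rho$. We have

$$\operatorname{artanh}m_1=x_1+\operatorname{artanh}(\rho\tanh x_2),\tag{A6}$$

and symmetrically for $m_2$. Moreover,

$$Z\propto(1+\rho)\cosh(x_1+x_2)+(1-\rho)\cosh(x_1-x_2).$$

Hence $m_1\pm m_2$ has the sign of $x_1\pm x_2$, and $m_1$ increases along the diagonal. It equals $k$ at the *corner* $(s,s)$ given by (5).

Let $\mathcal O=\{\max_j|m_j|>k\}$. In the quadrant it consists of three regions:

- the corner region $\{x_1,x_2\ge s\}$, without the corner itself;
- firm 1's strip $\{x_2<s,\ m_1>k\}$, on which $x_1>x_2$;
- the symmetric strip of firm 2.

If $x^0$ is in the corner region, (3) gives $\zeta=(s,s)$ and we may take $I_1=I_2$. If $x^0$ is in a strip, only that firm's score moves, until its mean reaches $k$. Outside $\mathcal O$, no score moves. In each case the consumption in Proposition 1 is also that of a conforming threshold play. So such a play exists and is user-optimal.

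**Step 2: Firm 1's profit.** Put $g=\gamma(r_f)$ and

$$\psi(m)=\Big(\frac{1+k}{1+m}\Big)^{(g-1)/2}\Big(\frac{1-m}{1-k}\Big)^{(g+1)/2}.$$

This solves $\frac12\sigma^2(1-m^2)^2\psi''=r_f\psi$. Set $\Pi=c/2$ outside $\mathcal O$. In the corner region use (A5), with $n=2$, $\zeta=(s,s)$ and $\kappa(t)=t$. On firm 2's strip set $\Pi=\frac c2\psi(m_2)$. On firm 1's strip set

$$\Pi=p(m_1),\qquad p(m)=\tfrac12+hm-\big(\tfrac12+hk-\tfrac c2\big)\psi(m).$$

The function $p$ is concave and at least $c/2$ on $[k,1)$.

In $\mathcal O$ these formulas have the form

$$Z\Pi=\tfrac12Z+h\,\partial_1Z+K(x_2)e^{-gx_1}\quad(x_1\ge x_2),\qquad Z\Pi=\tilde K(x_1)e^{-gx_2}\quad(x_2\ge x_1).\tag{A7}$$

They all equal $c/2$ at the corner. So $K$ and $\tilde K$ are continuous at $s$, and $\Pi$ is continuous.

By (A7), $\mathcal E_1=0$ where $x_1>x_2$ and $\mathcal E_2=0$ where $x_2>x_1$. Both are bounded near diagonal points of $\mathcal O$, and ties can be ignored as in (A4). Lemma A.1, used in both directions, shows that every conforming play gives firm 1 the profit $\Pi(x^0)$.

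Evaluating both firms' profits at rate $r_u$ shows that all conforming plays give the user the same payoff. By Step 1 they are all user-optimal.

**Step 3: The kink.** The *seam* $\{x_2=s,\ x_1>s\}$ separates firm 1's strip from the corner region. At the corner, (A5) gives

$$\nabla\Pi=(g+k)\tfrac c2\,(\eta,-1).\tag{A8}$$

From the side of the strip, $\partial_2\Pi=b\,\partial_1\Pi$ at the corner, where $b=\operatorname{Cov}(\theta_1,\theta_2)/(1-k^2)$. By (A6), $b\ge0$ if $\rho\ge0$, and $b=-\chi$ if $\rho<0$.

By (A7), the jump of $\partial_2\Pi$ has the same sign along the whole seam, namely that of $-(1+b\eta)$. Since $\eta>0$, there is a convex kink exactly when $\rho<0$ and $\chi\eta>1$.

For $\rho<0$, the mean $m_2$ decreases strictly along the seam. It starts at $k$ and tends to the corner value of $E[\theta_2\mid\theta_1=1]$, which is $k-\chi(1-k)$. Thus the seam meets $\{|m_2|>k\}$ if $\chi>2k/(1-k)$. Otherwise $|m_2|<k$ on the whole seam.

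**Step 4: Sufficiency.** Assume (6) and let firm 1 deviate. We check the conditions of Lemma A.1.

Firm 1's niche content is consumed only if it is the more likely type and $|x_1|\ge|x_2|$. Step 2 covers these states.

Firm 2's niche content is consumed only if $|m_2|>k$. In the corner region, $\mathcal E_2\le0$ by the proof of Proposition 1. On firm 2's strip, $\mathcal E_2=0$. On firm 1's strip, $\mathcal E_2$ has the sign of

$$\tfrac12\sigma^2\operatorname{Cov}(\theta_1,\theta_2)^2p''-r_fp<0.$$

By (6) and Step 3, the seam either has no convex kink or avoids $\{|m_2|\ge k\}$. The other seam is parallel to the $x_2$ axis and contributes nothing to $\mathcal E_2$.

Content $M$ is consumed only if $|m_2|\le k$, and firm 1 then gets at most $c/2$. It remains to show that $\Pi\ge c/2$ at such states in the corner region. If $\rho\ge0$, they lie on the seam, where $\Pi=p(m_1)\ge c/2$.

Suppose $\rho<0$. The function $\operatorname{artanh}(|\rho|\tanh x_1)$ is concave for $x_1\ge0$, with slope $\chi$ at $s$. So $m_2\le k$ implies $x_2-s\le\chi(x_1-s)$.

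On the segment from the corner to $x$ we have $m_1\ge k$, $m_1\ge m_2$ and $\partial_2\Psi\ge0$. Therefore

$$\partial_1\big(\Psi-\tfrac c2W\big)\ge\tfrac c2\,\eta\,W(g+m_1),\qquad\partial_2\big(\Psi-\tfrac c2W\big)\ge-\tfrac c2\,W(g+m_1).$$

Since $\chi\le\eta$, integrating along the segment gives $\Pi(x)\ge c/2$.

Outside $\mathcal O$, beliefs stay put and firm 1 earns at most $c/2$. Lemma A.1 now rules out profitable deviations by firm 1, and by symmetry by firm 2. The user has none, by Step 2.

**Step 5: Necessity.** Work in a quadrant where the relabeled $\rho$ is negative.

Suppose $\chi>\eta$. Choose $\chi'\in(\eta,\chi)$ and start at $(s+\varepsilon,s+\chi'\varepsilon)$. For small $\varepsilon$, we have $|m_2|<k$ by (A6) and $\Pi<c/2$ by (A8). Firm 1 does better by offering $M$ forever.

Suppose instead that $\chi\eta>1$ and $\chi>2k/(1-k)$. Start at a seam point with $|m_2|>k$, and let $d>0$ be the jump of $\partial_2\Pi$ there. Firm 1 offers $M$ until $x_2$ has moved by $\pm\varepsilon$, and then conforms. Meanwhile the user consumes firm 2's niche content.

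The expected delay is $O(\varepsilon^2)$, and each direction has probability $\frac12+O(\varepsilon)$. Firm 1 gains $d\varepsilon/2+O(\varepsilon^2)$, which is positive for small $\varepsilon$. ∎

### Proof of Corollary 2.1

At the corner with negative correlation,

$$\Pr(\theta_1=\theta_2=-1)=\tfrac14\big[(1-k)^2-\chi(1-k^2)\big].$$

Hence $\chi<(1-k)/(1+k)$. The posterior odds ratio is $[(1-|\rho|)/(1+|\rho|)]^2$, and $\Pr(\theta_1=\theta_2=1)\ge k$. So the displayed probability tends to zero as $|\rho|\to1$, and $\chi$ tends to its bound. Also $\chi\le|\rho|$ by definition.

If $r_f=r_u$, then $\eta=1$ and (6) holds. If $r_f\le r_u$, then $\eta\ge1$. In that case it suffices that $(1-k)/(1+k)\le2k/(1-k)$, which means $\hat\lambda_u\ge(\sqrt5-1)/2$.

For all discount rates, $\eta>(1+2hk)/(\frac12+h)-1>k$. So $\chi\le k$ implies (6). This holds if $|\rho|\le k$, and also if $k\ge\sqrt2-1$, that is, $\hat\lambda_u\ge1/\sqrt2$.

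Finally, let $r_f\ne r_u$ and lower $c$ so that $k\to0$. Then $\eta$ tends to a positive limit different from $1$, while $\chi$ can be made arbitrarily close to $1$. So (6) fails. ∎

### Proof of Proposition 3

Let $K_j=h_j\gamma_j-(c-\frac12)$. Then

$$(\gamma_j+m)\big(G_j(m)-c\big)=K_j(m-k_j).$$

Since $4h_j^2\gamma_j^2=1+(8r_u-4)\alpha_j(1-\alpha_j)$, the hypotheses give $K_1\ne K_2$.

Start at the state $x^*$ with $m_j=k_j$, and put $\xi=x-x^*$. Let $v_j=1-k_j^2$, and let $\omega$ be the covariance of tastes at $x^*$. By (A6), $\omega\ne0$. Number the firms so that $(K_2-K_1)\omega>0$.

We measure the user's payoff in excess of $c$. Two estimates hold within distance $O(\varepsilon)$ of $x^*$.

- Consuming firm $j$'s $N_+$ until its score rises by $a$ or falls by $a'$ costs $K_jv_jaa'/2+O(\varepsilon^3)$. Indeed, the expected duration is $aa'/\sigma_j^2+O(\varepsilon^3)$, and $r_u(c-\frac12-h_jk_j)/\sigma_j^2=K_jv_j/2$.
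- Consuming it until its score falls to a fixed level adds $\int K_j(v_j\xi_j+\omega\xi_{-j})\,d\xi_j+O(\varepsilon^3)$ to a continuation surplus of order $\varepsilon^2$. Indeed, the bounded solution of $\mathcal E_j=0$ shows that $W$ times the surplus has $x_j$-derivative $WK_j(m_j-k_j)$, where $W=e^{\gamma\cdot x}Z$.

Fix a small $\delta>0$ and consider the following plan, which uses only $N_+$ and $M$.

1. Consume from firm 1 until $\xi_1\in\{\varepsilon,-\delta^2\varepsilon\}$. At the lower point, take $M$ forever.
2. At the upper point, consume from firm 2 until $\xi_2=\pm\delta\varepsilon$.
3. If $\xi_2=\delta\varepsilon$, continue with firm 2 until $\xi_2=0$. In both cases, then consume from firm 1 until $\xi_1=0$, and take $M$ forever.

Stage 1 costs $K_1v_1\delta^2\varepsilon^2/2$ to leading order. Stage 2 is reached with probability $\delta^2/(1+\delta^2)+O(\varepsilon)$ and costs $K_2v_2\delta^2\varepsilon^2/2$. Averaged over its two starting points, stage 3 yields

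$$\varepsilon^2\big[\tfrac12K_1v_1+\tfrac12(K_2-K_1)\omega\delta+\tfrac14K_2v_2\delta^2\big]+O(\varepsilon^3).$$

The total surplus is

$$\frac{\delta^3\varepsilon^2}{2(1+\delta^2)}\Big[(K_2-K_1)\omega-\delta\big(K_1v_1+\tfrac12K_2v_2\big)\Big]+O(\varepsilon^3).$$

This is positive if we choose $\delta$ small and then $\varepsilon$ small.

The plan depends only on score increments, so its payoff is linear in the prior. It remains positive at all nearby $x^0$. These include an open set with $|m_j|<k_j$ for both firms, where the threshold algorithms give the user exactly $c$. ∎
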